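# An Exact Counting Reduction for Stochastic Boolean Function Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variables of a formula can be observed only at a price, one wants to evaluate the formula at the least expected cost. Zong, Lehtonen and Rintanen showed that computing this cost is #P-hard and, for distributions given by Bayesian networks, possible in polynomial space. We give a simpler hardness proof. If $\phi$ has $n$ variables and $N$ models, then $x_1\oplus\dots\oplus x_n\oplus(\phi\wedge z)$ has optimal expected cost exactly $n+N/2^n$, where all costs are 1, the $x_i$ are uniformly distributed, and $z$ is false with probability 1. The proof needs no exponential costs, error estimates or rounding. Related identities cover monotone formulas and the uniform distribution. We also prove the upper bound directly. Finally, we show that the threshold problem is PSPACE-complete, already for independent variables with probabilities in $\{1/2,1\}$ and costs in $\{1,2\}$.

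## 1 Introduction

In diagnosis and testing, a decision often depends on a Boolean condition whose inputs have to be paid for one at a time. The *Stochastic Boolean Function Evaluation* (SBFE) problem asks for an adaptive order of observations that settles the condition at the least expected cost.

Zong, Lehtonen and Rintanen [2026] study SBFE for arbitrary formulas, positive costs and general distributions. Their main complexity result is that the optimal expected cost is #P-hard to compute (their Theorem 1). They note that this extends to monotone formulas, and they give a polynomial-space upper bound (their Theorem 2).

Their reduction, like earlier ones for graph connectivity, produces instances whose optimal strategy is unknown. The proof must therefore separate the model count from the unknown part of the cost. We instead construct an instance in which an obvious strategy makes only unavoidable observations, with probability 1. That strategy is then optimal, and its cost displays the model count.

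The first contribution is this reduction, which proves the hardness theorem as stated, with unit costs and one oracle call. Second, we give short proofs of the monotone case and of the upper bound. Third, we add extensions on which the main proof does not depend. Our main reduction gives one variable probability 0, which the model of Zong et al. permits, and we show how to obtain the uniform distribution instead. We also close the gap between their two bounds by proving PSPACE-hardness, using probabilities $1/2$ and $1$. Their branch-and-bound algorithm is neither used nor analyzed here.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 contains the simplified proofs, and Section 5 the extensions.

## 2 Related Work

**Reductions with one expensive observation.** Zong et al. [2026] use $\phi\wedge z$, with cost $2^n$ for $z$ and $1/(2n)$ for the other variables. They rely on a structural claim about where an optimal diagram observes $z$. They then sum over those nodes, bound the remaining cost, and round. Earlier, Fu et al. [2017] reduced network reliability to adaptive $s$–$t$ connectivity testing by adding one edge of exponential cost and bounding the optimum from both sides. These arguments are already short. Ours keeps the idea of an extra variable that matters exactly on the models of $\phi$. It removes the two cost scales, the remainder term and the rounding.

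**Reductions with unit costs.** Guo et al. [2024] prove #P-hardness of connectivity testing with unit costs and edge probability $1/2$. They attach gadgets whose state is almost certain, and compare the optima of related graphs up to exponentially small errors. Our Theorems 2 and 5 are exact versions of that idea for formulas. Our main reduction involves no comparison of optima. Using extreme probabilities to isolate the cost of particular inputs goes back to Cox et al. [1989]; see also Allen et al. [2017].

**Unavoidable observations.** Lemma 1 below is the standard reason why sensitivity bounds decision-tree depth, and parity is the standard function for which every variable must be read [Buhrman and de Wolf, 2002]. In query problems with non-Boolean answers, it is known to be #P-hard to compute the probability that a query is mandatory [Bampis et al., 2021, Theorem A.1]. An easily implemented optimal policy can also have a #P-hard cost in such problems [arXiv:2612.41590, Proposition 6]. Our reduction produces this situation for a single Boolean formula.

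**Polynomial-space hardness.** Loff and Milovanov [2025] show that computing the *worst-case* decision-tree depth of a circuit is PSPACE-hard. We do not know of an earlier such result for the expected cost in SBFE. Our proof borrows two familiar devices: letting chance act as the opponent [Papadimitriou, 1985], and representing the values of a variable by separate positive variables.

## 3 Problem Statement

Formulas are built from variables with $\wedge$, $\vee$ and $\neg$. We write $\phi(v)\in\{0,1\}$ for the value of $\phi$ under a valuation $v$, and call $v$ a *model* if $\phi(v)=1$. The following definitions restate the setting of Zong et al. [2026].

**Definition 1 (Instance).** An instance consists of a formula $\phi$ over a set $X$ of variables, a positive rational cost $c(x)$ for each $x\in X$, and a distribution $P$ on valuations.

As an input, $P$ is given by a Bayesian network with rational tables. In all our reductions the variables are independent, so the conditional probabilities are just the marginals. We call a variable *fair* if it is true with probability $1/2$, independently of the others.

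**Definition 2 (Decision diagram).** A decision diagram is a rooted directed acyclic graph. Each inner node observes a variable and has one outgoing arc for each of its two values. Each leaf carries a truth value. It is a diagram *for* $\phi$ if every valuation $v$, whatever its probability, leads to a leaf carrying $\phi(v)$.

**Definition 3 (Optimal cost).** The cost of a diagram on $v$ is the total cost of the observations on the path that $v$ follows. We write $\operatorname{opt}(\phi)$ for the least expected cost of a diagram for $\phi$.

Unfolding a diagram and skipping repeated observations does not increase its cost. We may therefore work with trees that observe no variable twice on a path.

A variable is *pivotal* at $v$ if flipping it in $v$ changes the value of the formula.

**Lemma 1 (Folklore).** *On each valuation, a diagram for a formula observes every pivotal variable.*

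*Proof.* Flipping an unobserved variable leads to the same leaf. ∎

As usual, #P-hardness refers to polynomial-time oracle reductions. We use the fact that counting the models of a formula is #P-hard, even for monotone 2-CNF formulas [Valiant, 1979]. In the counting reductions, $\phi$ has variables $X=\{x_1,\dots,x_n\}$ with $n\ge1$, and $N$ is its number of models.

## 4 Complexity

We begin with the main theorem.

**Theorem 1.** *Computing the optimal expected cost is #P-hard. This holds with one oracle call, unit costs, and independent variables with probabilities in $\{0,1/2\}$.*

*Proof.* Given $\phi$, take a new variable $z$ and let

$$\psi=x_1\oplus\dots\oplus x_n\oplus(\phi\wedge z).\tag{1}$$

Splitting the parity recursively into halves expresses $\psi$ over $\wedge,\vee,\neg$ in size $O(n^2+|\phi|)$. Let all costs be 1, let the $x_i$ be fair, and let $z$ be false with probability 1.

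When $z$ is false, every $x_i$ is pivotal for $\psi$, and so is $z$ if $\phi$ holds. By Lemma 1, it is therefore optimal to observe all the $x_i$ and then, if $\phi$ holds, $z$. Hence

$$\operatorname{opt}(\psi)=n+N/2^n,$$

which determines $N$. ∎

**Example 1.** For $\phi=x_1\vee x_2$, the diagram always observes $x_1$ and $x_2$, and it observes $z$ in three of the four cases. Its expected cost is $2+3/4$.

The formula (1) is not monotone. The monotone case follows from a second identity, at the price of a second oracle call.

**Theorem 2.** *Computing the optimal expected cost is #P-hard for monotone 2-CNF formulas with unit costs and independent variables with probabilities in $\{1/2,1\}$.*

*Proof.* Let all costs be 1, let the $x_i$ be fair, and let a new variable $z$ be true with probability 1. It suffices to show that

$$\operatorname{opt}(\phi\wedge z)=\operatorname{opt}(\phi)+N/2^n.$$

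For "$\le$", evaluate $\phi$ optimally and observe $z$ if $\phi$ holds. For "$\ge$", take an optimal tree for $\phi\wedge z$ and replace each node observing $z$ by its true subtree. The result is a tree for $\phi$, and by Lemma 1 it saves one observation on each model of $\phi$. ∎

The upper bound needs only the standard dynamic-programming recurrence.

**Theorem 3.** *For distributions given by Bayesian networks with rational tables, computing $\operatorname{opt}(\phi)$ is in FPSPACE, and deciding whether $\operatorname{opt}(\phi)\le K$ for a given rational $K$ is in PSPACE.*

*Proof.* For a partial valuation $B$, consider the trees on the unassigned variables that are correct on all extensions of $B$. Let $V(B)$ be the minimum of $\sum_{v\supseteq B}P(v)\operatorname{cost}(T,v)$ over these trees $T$, so that $V(\emptyset)=\operatorname{opt}(\phi)$. If $\phi$ is constant on the extensions of $B$, then $V(B)=0$. Otherwise, splitting at the root gives

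$$V(B)=\min_{x\text{ unassigned}}\bigl(c(x)P(B)+V(B,x{=}0)+V(B,x{=}1)\bigr).$$

The recursion has depth at most $|X|$. Testing constancy and computing $P(B)$ take polynomial space, by enumerating valuations. Let $W$ be the product of the denominators of all costs and table entries. Every value in the recurrence is an integer multiple of $1/W$ and is at most $\sum_x c(x)$, so it has polynomially many bits. ∎

This completes the proof of the complexity results stated by Zong et al.

## 5 Extensions

The results of this section go beyond those statements and are not needed for Section 4.

### 5.1 The Uniform Distribution

Some formulations of SBFE exclude probabilities 0 and 1, and the reduction of Zong et al. uses the uniform distribution. Our reduction remains exact under that distribution if we raise the cost of $z$ to $2n$.

**Theorem 4.** *If all variables are fair, $c(x_i)=1$ and $c(z)=2n$, then the formula (1) satisfies $\operatorname{opt}(\psi)=n+2nN/2^n$.*

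*Proof.* The diagram from Theorem 1 costs $n+2n\phi(v)$ on $v$, which gives "$\le$". For "$\ge$", take any root-to-leaf path in a tree for $\psi$, and let $S$ be the set of valuations following it. It suffices to show that the path costs at least the average of $n+2n\phi(v)$ over $S$.

If the path observes every $x_i$, then $\phi$ is constant on $S$ and the bound follows from Lemma 1.

If it omits some $x_i$, then flipping $x_i$ preserves $S$ and the value of $\psi$. It therefore changes $\phi\wedge z$ at every $v\in S$. So $z$ is true throughout $S$, which means that it was observed, and $\phi$ holds on exactly half of $S$. The path costs at least $2n$, which equals the average. ∎

With a longer argument, unit costs, uniformity, monotonicity and a single oracle call can be had together. We replace the certain variable of Theorem 2 by a long clause.

**Theorem 5.** *Computing the optimal expected cost is #P-hard for monotone CNF formulas with unit costs and the uniform distribution. One oracle call suffices to count the models of a monotone CNF formula.*

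*Proof.* Let $m=2n+1$, and let $\gamma=z_1\vee\dots\vee z_m$ be a clause on a set $Z$ of new variables. For $k\le m$, a tree for $\gamma$ must make a $k$th observation whenever its first $k-1$ results are false, and it need not do so otherwise. Hence $\operatorname{opt}(\gamma)=g$, where $g=2-4^{-n}$. We claim that

$$\operatorname{opt}(\phi\wedge\gamma)=\operatorname{opt}(\phi)+gN/2^n.\tag{2}$$

Evaluating $\phi$ and then, if it holds, $\gamma$ gives "$\le$". For the converse, let $T$ be a tree for $\phi\wedge\gamma$.

- Fixing $X$ to a model of $\phi$ turns $T$ into a tree for $\gamma$. So the observations of $Z$ on models of $\phi$ contribute at least $gN/2^n$ to the expected cost.
- Fixing $Z$ to a model of $\gamma$ turns $T$ into a tree for $\phi$. So the observations of $X$ contribute at least $(1-2^{-m})\operatorname{opt}(\phi)$. As $\operatorname{opt}(\phi)\le n$, this is at least $\operatorname{opt}(\phi)-2^{-n}$.

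Whether $T$ observes any variable of $Z$ depends only on the values of $X$. If it does so on some non-model of $\phi$, that observation contributes the missing $2^{-n}$. Otherwise it does so exactly on the models of $\phi$. Replacing the first observation of $Z$ on each path by a true leaf then gives a tree for $\phi$, so the observations of $X$ contribute at least $\operatorname{opt}(\phi)$. This proves (2).

By (2), the number $t=2^n\operatorname{opt}(\phi\wedge\gamma)$ equals $2^n\operatorname{opt}(\phi)+2N-N/4^n$. The first two terms are integers and $0\le N/4^n<1$. Hence $N=4^n(\lceil t\rceil-t)$. ∎

### 5.2 Hardness for Polynomial Space

Variables that are certain but must still be observed can also record the moves of a game. We use the PSPACE-completeness of deciding the truth of

$$\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\ \theta,$$

where $\theta$ is in CNF [Stockmeyer and Meyer, 1973]. We may assume that $\theta$ has no empty clause.

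**Theorem 6.** *Deciding whether the optimal expected cost is at most a given bound is PSPACE-complete, already for independent variables with probabilities in $\{1/2,1\}$ and costs in $\{1,2\}$.*

*Proof.* Membership is Theorem 3. Given $\Phi$, introduce the following variables for each round $i\le n$ and all $s,a,b\in\{0,1\}$.

- A *flag* $f_i^{ab}$ has cost 2 and is true with probability 1. Observing it records the moves $x_i=a$ and $y_i=b$.
- A *coin* $r_i^{sa}$ has cost 1 and is fair. It supplies $y_i$ after the moves $y_{i-1}=s$ and $x_i=a$.

Write $[x_i{=}a]$ for $f_i^{a0}\vee f_i^{a1}$ and $[y_i{=}b]$ for $f_i^{0b}\vee f_i^{1b}$. Let $[y_0{=}0]$ be true and $[y_0{=}1]$ false. Obtain $\theta'$ from $\theta$ by replacing each literal with the corresponding bracket, so that $\neg x_i$ becomes $[x_i{=}0]$, for example. Define

$$R_i=\bigvee_{s,a,b}\bigl([y_{i-1}{=}s]\wedge f_i^{ab}\wedge(r_i^{sa}=b)\bigr),\qquad \chi=\theta'\wedge R_1\wedge\dots\wedge R_n.$$

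This takes polynomial time. We show that $\Phi$ is true if and only if $\operatorname{opt}(\chi)\le3n$.

Suppose that $\Phi$ is true, and put $b_0=0$. In round $i$, let $a_i$ be the move of a winning strategy against $b_1,\dots,b_{i-1}$. Observe $r_i^{b_{i-1}a_i}$, call the result $b_i$, and observe $f_i^{a_ib_i}$. With probability 1 all these flags are true, and then $\chi$ is established at cost $3n$. If a flag is false, observe all remaining variables.

Conversely, let $T$ be a tree for $\chi$ of expected cost at most $3n$. A *run* is the path followed by a valuation in which all flags are true. Such a valuation satisfies $\chi$. It still does so after we set the unobserved flags to false and the unobserved coins to arbitrary values.

Because of $R_i$, a run must therefore observe a flag of round $i$. Two flags cost 4. If it observes only one, say $f_i^{ab}$, set the unobserved coins of that round to $1-b$. Since $R_i$ remains true, the run has observed a coin $r_i^{sa}$ with value $b$, where $[y_{i-1}{=}s]$ holds using only observed flags.

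Thus each round costs at least 3 on every run. All runs have positive probability, so each round costs exactly 3. Consequently, in round $i$ a run observes exactly one flag $f_i^{a_ib_i}$ and exactly one coin. That coin is $r_i^{b_{i-1}a_i}$, with $b_0=0$, and its value is $b_i$. Since the observed flags alone satisfy $\theta'$, the assignment $x_i=a_i$, $y_i=b_i$ satisfies $\theta$.

The coins are observed in the order of their rounds. Suppose instead that a run observes the coin of round $i$ before that of round $i-1$, and flip the latter. The new run observes the same two coins. It has a different $b_{i-1}$, although $b_{i-1}$ is the first superscript of the unchanged coin of round $i$. This is a contradiction.

The existential player can now follow $T$, answering true to every flag. When $T$ asks for $r_i^{sa}$, the player sets $x_i=a$ and passes the opponent's reply $y_i$ to $T$ as the value of the coin. Every play traces a run and hence satisfies $\theta$. So $\Phi$ is true. ∎

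## 6 Conclusion

We have proved the #P-hardness of SBFE from one elementary fact: pivotal variables must be observed. Adding a parity term makes the optimal diagram explicit, and the model count can be read from its cost. Related identities handle monotone formulas and the uniform distribution. For general formulas and Bayesian-network distributions, the threshold problem is PSPACE-complete. That last reduction uses negation and variables of probability 1, and we have not proved PSPACE-hardness for the monotone or uniform cases.

## References

- S. R. Allen, L. Hellerstein, D. Kletenik, and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 77, 2017.
- E. Bampis, C. Dürr, T. Erlebach, M. S. de Lima, N. Megow, and J. Schlöter. Orienting (hyper)graphs under explorable stochastic uncertainty. arXiv:2107.00572, 2021.
- H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 2002.
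- L. A. Cox, Y. Qiu, and W. Kuehner. Heuristic least-cost computation of discrete classification functions with uncertain argument values. *Annals of Operations Research*, 21, 1989.
- L. Fu, X. Fu, Z. Xu, Q. Peng, X. Wang, and S. Lu. Determining source-destination connectivity in uncertain networks: modeling and solutions. *IEEE/ACM Transactions on Networking*, 25, 2017.
- M. Guo, J. Li, A. Neumann, F. Neumann, and H. Nguyen. Limited query graph connectivity test. In *AAAI*, 2024. arXiv:2302.13036.
- B. Loff and A. Milovanov. The hardness of decision tree complexity. In *STACS*, LIPIcs 327, 66:1–66:13, 2025.
- *Optimal sequential edge testing for ancestor identification in uncertain directed acyclic graphs.* Preprint, arXiv:2612.41590.
- C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31, 1985.
- L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.
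- L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8, 1979.
- X. Zong, T. Lehtonen, and J. Rintanen. Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672, 2026.
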